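# A Short Stability Proof for Day-to-Day Flow Dynamics Under Logit Stochastic User Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study gives a short, self-contained proof of the theorem of Xiao et al. (2019) that Fisk's objective is a general Lyapunov function for day-to-day dynamics. Demand is fixed, and link costs are separable, continuous, and nondecreasing. The proof measures path potentials from a level at which their mean is a relative entropy, so that this mean bounds the optimality gap. We show that the logit stochastic user equilibrium (SUE) is asymptotically stable under every continuous dynamic satisfying the condition of negative correlation. For the logit, logit-based Smith, and logit-based Brown–von Neumann–Nash (BNN) dynamics, two lines of algebra give convergence from every positive initial flow, with explicit rates. The same estimate covers each trajectory of the second-order model whose path flows stay positive. An example shows that negative correlation alone does not imply convergence from every initial flow.

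**Keywords:** day-to-day • stochastic user equilibrium • Lyapunov function • relative entropy

## 1. Introduction

Static traffic assignment describes where route choices come to rest. With exact knowledge of costs, the resting point solves the convex program of Beckmann et al. (1956). With perception errors, it is a stochastic user equilibrium (SUE) (Daganzo and Sheffi 1977), which in the logit case solves the program of Fisk (1980). Day-to-day models ask whether travelers who adjust their routes over time will reach such a point.

Stability is usually established by a Lyapunov function. Smith (1984) did so for deterministic route swapping. Sandholm (2001) and Yang and Zhang (2009) treated whole classes of dynamics by requiring flow changes to be correlated with cost advantages. For SUE, Hofbauer and Sandholm (2007) analyzed the logit dynamic, Smith and Watling (2016) analyzed a swapping dynamic under smooth monotone costs, and Ye (2022) related models with cost learning to purely flow-based models.

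Xiao et al. (2019) gave a common framework. Their main theorem, proposition 1 of that paper, states that Fisk's objective is a Lyapunov function, and that flows converge to SUE, when flow changes are negatively correlated with path "potentials." The proof combines the chain rule with Fisk's characterization of SUE and Lyapunov's second theorem. Three dynamics are then verified separately: one by ordering the paths and citing Smith and Watling (2016), one by a theorem in Sandholm (2010), and one by direct expansion. Positivity of flows and a second-order model are treated further in online appendices, which we have not consulted. Because the potentials are singular at zero flow, a global conclusion by this route also requires showing that no path flow fades away as time tends to infinity.

In this paper, we keep the chain rule and derive the rest from one inequality, Lemma 1. It replaces the Kuhn–Tucker and strict convexity arguments, and it reduces the general theorem to a few lines. It also turns the three verifications into two lines that already imply global convergence. The three dynamics and the second-order model then need no invariance principle and no time-uniform lower bound on the flows. Beyond elementary inequalities, we use only Brouwer's fixed point theorem and basic existence theory for differential equations.

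The original theorem does not specify the initial flows from which convergence holds. We prove asymptotic stability, which is the conclusion of Lyapunov's theorem, for the whole class of continuous dynamics in the framework. We also characterize the trajectories that converge, and we prove convergence from all positive initial flows for the three named dynamics. The remaining reading, convergence of every such dynamic from every initial flow, is false (Section 3.3).

Several ingredients are borrowed. Lemma 1 is a network version of the "entropy sandwich" of Chizat (2022, lemma 3.4) and Nitanda et al. (2022). Nitanda et al. (2023) used it to obtain the exponential rate for a counterpart of the logit dynamic. Identity (13) is standard (Sandholm 2010), bounding descent by a squared gap goes back to Frank and Wolfe (1956), and Section 4 adapts a device of Alvarez (2000). To our knowledge, the new elements are the use of the sandwich to treat the Smith and BNN dynamics together, the resulting network-independent bound, and the example.

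Section 2 proves the basic inequality. Sections 3 and 4 apply it to the first- and second-order dynamics, and Section 5 concludes.

## 2. The Stochastic Traffic Assignment Problem

Consider a finite network with link set $A$ and origin–destination (OD) pairs $w\in W$. Pair $w$ has demand $d_w>0$, noise level $\theta_w>0$, and a finite path set $R_w$. The cost $c_a(v_a)$ of link $a$ is a continuous, nondecreasing function of its flow $v_a$. The cost $c_{rw}$ of a path is the sum of its link costs. The state space is

$$\Omega=\Big\{\mathbf f>\mathbf 0:\ \sum_{r\in R_w}f_{rw}=d_w\ \text{ for all } w\Big\},$$

with compact closure $\bar\Omega$. A vector is *balanced* if it sums to zero over each $R_w$. Fisk's objective and the logit loading are

$$G(\mathbf f)=\sum_{a\in A}\int_0^{v_a}c_a(\omega)\,d\omega+\sum_{w,r}\theta_wf_{rw}\ln f_{rw},\qquad L_{rw}(\mathbf f)=\frac{d_w\,e^{-c_{rw}/\theta_w}}{\sum_{s\in R_w}e^{-c_{sw}/\theta_w}}. \tag{1}$$

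An SUE is a fixed point of $\mathbf L$. Since $\mathbf L$ maps the compact convex set $\bar\Omega$ continuously into $\Omega$, Brouwer's theorem gives an SUE $\mathbf f^*\in\Omega$. Let $V=G-G(\mathbf f^*)$.

The potential of a path is $\mu_{rw}=c_{rw}+\theta_w\ln f_{rw}$. We work instead with the *normalized potential* and its mean,

$$p_{rw}=\theta_w\ln\frac{f_{rw}}{L_{rw}(\mathbf f)},\qquad \bar p_w=\frac1{d_w}\sum_{r\in R_w}f_{rw}p_{rw}. \tag{2}$$

By (1), $p_{rw}-\mu_{rw}$ does not depend on $r$. Hence $\mathbf p^T\mathbf z=\boldsymbol\mu^T\mathbf z$ for balanced $\mathbf z$. Because $\partial G/\partial f_{rw}=\mu_{rw}+\theta_w$, every differentiable curve in $\Omega$ satisfies

$$\dot V=\boldsymbol\mu^T\dot{\mathbf f}=\mathbf p^T\dot{\mathbf f}. \tag{3}$$

For $\mathbf f,\mathbf h\in\Omega$, the inequality $\ln x\ge 2(1-x^{-1/2})$ and the equality of demands give, for each $w$,

$$\sum_{r}f_{rw}\ln\frac{f_{rw}}{h_{rw}}\ \ge\ 2\sum_r\big(f_{rw}-\sqrt{f_{rw}h_{rw}}\big)=\sum_r\big(\sqrt{f_{rw}}-\sqrt{h_{rw}}\big)^2 . \tag{4}$$

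In particular, $\bar p_w\ge0$, and the relative entropy $H(\mathbf f|\mathbf h)=\sum_{w,r}\theta_wf_{rw}\ln(f_{rw}/h_{rw})$ is nonnegative.

**Lemma 1.** *For every $\mathbf f\in\Omega$,*

$$\sum_{w,r}\theta_w\Big(\sqrt{f_{rw}}-\sqrt{f^*_{rw}}\Big)^2\ \le\ V(\mathbf f)\ \le\ \sum_wd_w\bar p_w, \tag{5}$$

$$V(\mathbf f)\le\mathbf p^T(\mathbf f-\mathbf f^*). \tag{6}$$

**Proof.** Let $\mathbf h\in\Omega$. Link costs are nondecreasing, so the integral term of $G$ at $\mathbf f$ exceeds that at $\mathbf h$ by at most $\mathbf c(\mathbf f)^T(\mathbf f-\mathbf h)$. Since $\mathbf f-\mathbf h$ is balanced, $c_{rw}(\mathbf f)$ may be replaced here by $-\theta_w\ln L_{rw}(\mathbf f)$. Adding the entropy terms yields

$$G(\mathbf f)-G(\mathbf h)\le H(\mathbf f|\mathbf L(\mathbf f))-H(\mathbf h|\mathbf L(\mathbf f)). \tag{7}$$

Applied to the pair $(\mathbf f^*,\mathbf f)$, this reads $V(\mathbf f)\ge H(\mathbf f|\mathbf f^*)$, and (4) gives the lower bound in (5). Applied to $(\mathbf f,\mathbf f^*)$, it reads $V(\mathbf f)\le\mathbf p^T\mathbf f-H(\mathbf f^*|\mathbf L(\mathbf f))$. The subtracted term is nonnegative, which completes (5). It also equals $\mathbf p^T\mathbf f^*+H(\mathbf f^*|\mathbf f)\ge\mathbf p^T\mathbf f^*$, which gives (6). □

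Thus any SUE is the only minimizer of $G$. The SUE is therefore unique, $V=G-G_{\min}$, and $V\to0$ implies $\mathbf f\to\mathbf f^*$.

## 3. First-Order Day-to-Day Dynamics

### 3.1. The General Model and Three Examples

A day-to-day dynamic is an equation $\dot{\mathbf f}=\mathbf F(\mathbf f)$, where $\mathbf F$ is balanced and continuous on $\Omega$. Continuity is the usual regularity hypothesis of Lyapunov's theorem, left implicit by Xiao et al. (2019). A *trajectory* is any solution that has been continued forward as far as possible.

We use the following standard fact (Hartman 1964, chapter II). A continuous vector field on an open subset of a finite-dimensional affine space has a trajectory from every point, and a trajectory with finite lifetime leaves every compact subset of the domain.

Define the *dissipation* $D=-\boldsymbol\mu^T\mathbf F$, so that $\dot V=-D$ by (3).

**Definition 1.** A dynamic satisfies *negative correlation* if $\mathbf F(\mathbf f^*)=\mathbf 0$ and $D(\mathbf f)>0$ for all $\mathbf f\ne\mathbf f^*$.

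This is condition (28) of Xiao et al. (2019). Indeed, a balanced direction with $\boldsymbol\mu^T\mathbf z<0$ exists unless the potentials are constant on each $R_w$, and by (2) they are constant exactly at SUE.

The examples come from swapping rates $\rho_{rs}\ge0$ from path $r$ to path $s$. With the index $w$ suppressed,

$$\dot f_r=\sum_s(f_s\rho_{sr}-f_r\rho_{rs}). \tag{8}$$

For $\alpha_w>0$ and $[x]_+=\max(x,0)$, the logit-based Smith dynamic, the logit-based BNN dynamic, and the logit dynamic have, respectively,

$$\rho_{rs}=\alpha\,[p_r-p_s]_+,\qquad \rho_{rs}=\alpha\,[\bar p-p_s]_+,\qquad \rho_{rs}=\alpha L_s/d. \tag{9}$$

The first two involve only differences of potentials, so writing $\mathbf p$ for $\boldsymbol\mu$ does not change them.

### 3.2. The General Lyapunov Function

Let $\delta=\min_{w,r}\theta_wf^*_{rw}>0$. A trajectory *stalls at the boundary* if its smallest path flow and its dissipation both tend to zero along some sequence $t_n\to\infty$.

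**Proposition 1.** *Consider a continuous dynamic on $\Omega$ that satisfies negative correlation.*

*(a) $V=G-G_{\min}$ is a strict Lyapunov function, and SUE is stable.*

*(b) A trajectory defined for all $t\ge0$ converges to SUE if and only if it does not stall at the boundary.*

*(c) Every trajectory with $V(\mathbf f(0))<\delta$ is defined for all $t\ge0$ and converges to SUE. Hence SUE is asymptotically stable.*

**Proof.** (a) Away from $\mathbf f^*$, we have $V>0$ by (5) and $\dot V=-D<0$. Stability follows from the continuity of $V$ and

$$\theta_w\Big(\sqrt{f_{rw}(t)}-\sqrt{f^*_{rw}}\Big)^2\le V(\mathbf f(t))\le V(\mathbf f(0)). \tag{10}$$

(b) Since $\int_0^\infty D\,dt\le V(\mathbf f(0))$ and $\bar\Omega$ is compact, there are times $t_n\to\infty$ with $D(\mathbf f(t_n))\to0$ and $\mathbf f(t_n)\to\mathbf h\in\bar\Omega$. If the trajectory does not stall, then $\mathbf h\in\Omega$, so $D(\mathbf h)=0$ and $\mathbf h=\mathbf f^*$. The monotone function $V(\mathbf f(t))$ then tends to zero, and $\mathbf f(t)\to\mathbf f^*$. The converse holds because $\mathbf f^*>\mathbf 0$.

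(c) By (10), $\sqrt{f_{rw}(t)}\ge\sqrt{f^*_{rw}}-\sqrt{V(\mathbf f(0))/\theta_w}>0$. The trajectory stays in a compact subset of $\Omega$, so it exists for all time and cannot stall. □

We now turn to the three examples. Write $\alpha_0=\min_w\alpha_w$ and $Q=\sum_wd_w$.

**Lemma 2.** *The three dynamics satisfy negative correlation. More precisely, throughout $\Omega$,*

$$D\ge\alpha_0V^2/Q\quad\text{for the logit-based Smith and BNN dynamics}, \tag{11}$$

$$D\ge\alpha_0V\quad\text{for the logit dynamic}. \tag{12}$$

**Proof.** By (8), the contribution of one OD pair to $D$ is

$$D_w=\sum_{r,s}f_r\rho_{rs}(p_r-p_s). \tag{13}$$

Substituting (9), we obtain

$$D_w^{\rm Smith}=\alpha\sum_s\sum_rf_r[p_r-p_s]_+^2\ \ge\ \alpha d\sum_s[\bar p-p_s]_+^2=D_w^{\rm BNN}\ \ge\ \alpha d\,\bar p^{\,2},$$

$$D_w^{\rm logit}=\alpha\sum_sL_s(\bar p-p_s)=\alpha d\,\bar p+\alpha\theta\sum_sL_s\ln\frac{L_s}{f_s}\ \ge\ \alpha d\,\bar p .$$

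The first inequality is Jensen's, applied to $[\,\cdot\,]_+^2$ with weights $f_r/d$. The second holds because $\bar p\ge0$ and some path has $f_s\le L_s$, that is, $p_s\le0$. The third is (4).

Now sum over $w$ and apply (5), using $\sum_wd_w\bar p_w^2\ge(\sum_wd_w\bar p_w)^2/Q$ for (11). At SUE we have $\mathbf p=\mathbf 0$ and $\mathbf L=\mathbf f$, so all three vector fields vanish there. □

It remains to check that no path empties in finite time. Let $u=\sum_{w,r}\ln(d_w/f_{rw})$, a sum of nonnegative terms.

**Lemma 3.** *If the swapping rates are continuous on $\Omega$ and their sum is at most $C(1+u)$ for a constant $C$, then every trajectory of (8) is defined in $\Omega$ for all $t\ge0$. The rates in (9) have this property.*

**Proof.** Discarding inflows gives $\dot u=-\sum_{w,r}\dot f_{rw}/f_{rw}\le\sum_{w,r,s}\rho_{rs,w}\le C(1+u)$. Thus $u$ is bounded on bounded time intervals, and $f_{rw}\ge d_we^{-u}$ keeps the trajectory in a compact subset of $\Omega$ on each of them. Costs are bounded on $\bar\Omega$, so $|\mu_{rw}|\le\text{const}+\theta_wu$. Each rate in (9) is at most $\alpha_w(1+2\max_r|\mu_{rw}|)$. □

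Lemma 3 takes the place of lemma 6 of Xiao et al. (2019). That lemma assumes only that the outflow of the least-used path vanishes with its flow. This is not sufficient in general, as two paths with $\dot f_1=-\sqrt{f_1}$ show.

**Proposition 2.** *Under each of the three dynamics, every trajectory starting in $\Omega$ stays positive and converges to SUE. For $t>0$,*

$$V(\mathbf f(t))\le\frac{Q}{\alpha_0t}\quad\text{(logit-based Smith and BNN)},\qquad V(\mathbf f(t))\le e^{-\alpha_0t}\,V(\mathbf f(0))\quad\text{(logit)}. \tag{14}$$

**Proof.** Lemma 3 gives positivity for all time. While $V>0$, (11) says that $1/V$ grows at rate at least $\alpha_0/Q$, and (12) says that $\ln V$ falls at rate at least $\alpha_0$. If $V$ reaches zero, it stays there. This proves (14), and (5) gives convergence. □

The first bound in (14) does not depend on the topology, the link costs, the noise levels, or the initial flow.

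### 3.3. Existence of Nonconvergent Trajectories

The following example is not part of the proof. It shows that the boundary alternative in Proposition 1(b) cannot be removed.

Take two OD pairs with unit demand and unit noise level, each served by its own two parallel links with $c_a(v)=v$. Denote the flows by $(x,1-x)$ and $(y,1-y)$. Then

$$G=1+g(x)+g(y),\qquad g(x)=x\ln x+(1-x)\ln(1-x)-x(1-x).$$

The function $g$ is negative, strictly convex, and symmetric about $1/2$. At both endpoints, $g\to0$ and $|g'|\to\infty$. Put $\xi=g'(x)$, $\eta=g'(y)$, and $\sigma=x(1-x)y(1-y)$, and consider the smooth dynamic

$$\dot x=-\sigma\xi(1+2\eta^2),\qquad \dot y=-\sigma\eta(1-\xi^2). \tag{15}$$

Its dissipation is $\sigma(\xi^2+\eta^2+\xi^2\eta^2)$. So negative correlation holds, and the only fixed point in $\Omega$ is the SUE, where $\xi=\eta=0$.

The dynamic has the form (8), with $\rho_{12}=[-\dot x]_+/x$ and $\rho_{21}=[\dot x]_+/(1-x)$, and likewise for $y$. The products $x(1-x)\xi^2$ and $y(1-y)\eta^2$ are bounded, and $|\xi|,|\eta|\le1+u$. Lemma 3 therefore applies, and all trajectories stay positive forever.

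Let $\gamma<0$ be the value of $g$ at the two points where $|g'|=2$, and set $U=g(x)+3g(y)$. If $U>\gamma$, then $g(x)>\gamma$ and $g(y)>\gamma$, so $|\xi|,|\eta|>2$. In that case

$$\dot U=\sigma(\xi^2\eta^2-\xi^2-3\eta^2)>0 .$$

A trajectory starting in the nonempty open set $\{U>\gamma\}$ thus remains there and never approaches SUE, although Fisk's objective strictly decreases along it.

## 4. The Second-Order Model with User Learning

Extending Xiao et al. (2016), Xiao et al. (2019) consider

$$\ddot f_{rw}+\beta_w\dot f_{rw}=\alpha_w\beta_w\sum_{s\in R_w}(\mu_{sw}-\mu_{rw}), \tag{16}$$

where $\alpha_w,\beta_w>0$, $\mathbf f\in\Omega$, and $\dot{\mathbf f}$ is balanced. Inertia can drive a flow to zero in this model, and their proposition 2 assumes that this does not happen. We need that assumption only for the trajectory in question. Let

$$m_w=\frac1{\alpha_w\beta_w|R_w|},\qquad E_k=\frac12\sum_{w,r}m_w\dot f_{rw}^2,\qquad E=V+E_k,\qquad \beta_0=\min_w\beta_w .$$

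By (5), $E$ is nonnegative and vanishes only at the rest point $(\mathbf f^*,\mathbf 0)$.

**Proposition 3.** *The energy $E$ is nonincreasing under (16). Every trajectory that stays in $\Omega$ for all $t\ge0$ satisfies $E(t)=O(1/t)$ and converges to $(\mathbf f^*,\mathbf 0)$. This includes every trajectory with $E(0)<\delta$, and $(\mathbf f^*,\mathbf 0)$ is asymptotically stable.*

**Proof.** For balanced $\mathbf z$, (16) gives

$$\sum_{w,r}m_w(\ddot f_{rw}+\beta_w\dot f_{rw})z_{rw}=-\mathbf p^T\mathbf z. \tag{17}$$

Taking $\mathbf z=\dot{\mathbf f}$ and using (3) yields $\dot E\le-2\beta_0E_k$. Next take $\mathbf z=\mathbf f-\mathbf f^*$, and let

$$M=\sum_{w,r}m_w\Big(z_{rw}\dot f_{rw}+\frac{\beta_w}2z_{rw}^2\Big).$$

Completing the square shows that $M\ge-E_k/\beta_0$. By (17) and (6), $\dot M=2E_k-\mathbf p^T\mathbf z\le2E_k-V$. Hence $Y=M+3E/(2\beta_0)$ satisfies $Y\ge0$ and $\dot Y\le-E$. Since $E$ is nonincreasing,

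$$tE(t)\le\int_0^tE(\tau)\,d\tau\le Y(0),$$

and convergence follows from (5).

Finally, $V+E_k\le E(0)$ and (5) give stability. When $E(0)<\delta$, they also bound the velocity and keep the flows away from zero, as in Proposition 1(c), so the trajectory exists for all time. □

## 5. Conclusion and Future Research

This study derives the stability theorem of Xiao et al. (2019) from one comparison: the optimality gap of Fisk's program lies between a squared distance to SUE and the total normalized potential. The lower bound gives stability. The upper bound matches the dissipation of the three standard dynamics and gives their global convergence directly. For a general continuous dynamic, negative correlation guarantees asymptotic stability, and a trajectory defined for all time can fail to converge only by stalling at the boundary.

The argument relies on the logit model and on the convexity of Beckmann's integral, and we do not claim that the rates are sharp. Whether an equally short proof exists for asymmetric link interactions or for other choice models is left for future research.
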